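\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Kw}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\alg}{\textsc{FTRL-ScIX}\xspace}

\title{The minimax first-order regret of combinatorial semi-bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online combinatorial optimization with semi-bandit feedback, where each action consists of at most $m$ out of
$d$ components and the learner sees only the losses of the components it uses. The best known algorithms have expected
regret of order $\sqrt{dL_T^*\log T}$ after $T$ rounds, where $L_T^*$ is the total loss of the best action, and for
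$m=1$ the logarithm was recently removed. We give a parameter-free algorithm whose regret on every decision set is
$\OO\bigl(\sqrt{dL_T^*\log(em)}+d\log(em)\bigr)$ and, at the same time, $\OO(\sqrt{mdT})$. We then show that the factor
$\sqrt{\log m}$ is unavoidable, so the bandit rate $\sqrt{dL_T^*}$ does not extend to semi-bandits. Refined versions of
the two bounds agree up to a universal constant, which determines the minimax regret as a function of $d$, $m\le d/2$,
$T$ and $L_T^*$ jointly.
\end{abstract}

\noindent\textbf{Keywords:} online combinatorial optimization, semi-bandit feedback, first-order bounds, minimax regret,
follow the regularized leader

\section{Introduction}
A content provider has access to $d$ servers and must decide every minute which $m$ of them will carry its traffic. It
measures the failure rate of the servers in use and learns nothing about the idle ones. Failures are driven by outages
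and competing demand, for which no reliable statistical model is available. Still, there is often a group of servers
that rarely fails. How many extra failures must the provider accept because it does not know this group in advance?

This is an instance of \emph{online combinatorial optimization} with \emph{semi-bandit} feedback \citep{ABL14}. The
learner is given a decision set $\Sw\subseteq\{0,1\}^d$ with $\|v\|_1\le m\le d$ for all $v\in\Sw$, and an
\emph{oblivious} environment fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^d$. In round $t$ the learner draws an action
$V_t\in\Sw$, pays $V_t^\top\ell_t$, and observes $\ell_{t,i}$ for those $i$ with $V_{t,i}=1$. We are interested in the
expectation of the \emph{regret}
\[
 R_T=\sum_{t=1}^T V_t^\top\ell_t-L_T^*,\qquad\text{where}\qquad L_T^*=\min_{v\in\Sw}\sum_{t=1}^T v^\top\ell_t .
\]
We assume $T\ge d/m$ throughout, since otherwise every learner has regret below $d$. Logarithms are natural unless a
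base is shown.

The worst-case regret for this problem is $\Theta(\sqrt{mdT})$ \citep{ABL14}. \emph{First-order} bounds replace the
horizon by $L_T^*$, which may be far smaller. For semi-bandits they begin with \citet{Neu15}, whose main theorem gives a
parameter-free perturbed-leader algorithm with regret
\begin{equation}\label{eq:neu}
 \OO\Bigl(\min\Bigl\{m\sqrt{dL_T^*\log(ed/m)}+m^2d\log(dT),\ m\sqrt{dT\log(ed/m)}\Bigr\}\Bigr).
\end{equation}
\citet{LST18} obtained first-order bounds that hold with high probability, again with polynomial dependence on $m$. The
log-barrier regularizer of \citet{FLLST16} removes this dependence from the leading term but brings back the horizon:
the results of \citet{WL18} give $\OO(\sqrt{dL_T^*\log T}+md\log T)$, and \citet{Ito21} and \citet{TIH23} reach the same
leading term. \citet{BS20} showed that, when a bound $L\ge L_T^*$ is known, there exists a strategy with regret
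$\sqrt{dL}$ up to logarithmic factors and lower-order terms that do not involve $T$. Their proof uses the minimax
theorem and does not construct the strategy.

The known lower bound is $\Omega(\sqrt{dL_T^*})$, which holds already for multi-armed bandits, that is, for $m=1$
\citep{GL16}. In that case the logarithmic gap left by \citet{AAGO06} and \citet{PL19} has been closed: \citet{BS20}
removed the logarithm from the leading term nonconstructively, and \citet{Zha26} recently gave an explicit
parameter-free algorithm with regret $\OO(\sqrt{dL_T^*}+d)$. It is natural to expect the same rate for all $m$.

In this paper, we show that this expectation is wrong, and we find the correct rate. For $0\le L\le mT$, define
\begin{equation}\label{eq:rate}
 \lambda(L)=\log\frac{emT}{\max\{T,L,d\}},\qquad
 \Phi(L)=d+\frac{d\lambda(L)}{\log\bigl(1+\sqrt{d\lambda(L)/L}\bigr)},
\end{equation}
with $\Phi(0)=d$. Note that $1\le\lambda(L)\le\log(e\min\{m,T\})$. Writing $\lambda=\lambda(L)$, and using
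$\log(1+x)\le x$ for $x\ge0$ and $\log(1+x)\ge x\log 2$ for $x\in[0,1]$, we have
\begin{equation}\label{eq:phi}
 \Phi(L)\ge\sqrt{dL\lambda}\quad\text{for all }L,\qquad
 \Phi(L)\le3\sqrt{dL\lambda}\quad\text{if }L\ge d\lambda .
\end{equation}
Our main result is that, \emph{for $m\le d/2$, the minimax expected regret over loss sequences with $L_T^*\le L$, on the
worst decision set, equals $\Phi(L)$ up to universal constant factors}. Thus the regret is of order $d$ at $L=0$, of
order $\sqrt{dL\log(em)}$ on the whole range $d\log(em)\le L\le T$, and of order $\sqrt{mdT}$ at $L=mT$.

The result has three parts. Theorem~\ref{thm:main} shows that an algorithm knowing neither $T$ nor $L_T^*$ guarantees
\[
 \E[R_T]\le\min\Bigl\{14\sqrt{dL_T^*\lambda(L_T^*)}+210\,d\lambda(L_T^*),\ 13\sqrt{mdT}\Bigr\}
\]
on every decision set. This improves the order of each term in~\eqref{eq:neu}, and replaces the $\log T$ of the
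log-barrier methods by at most $\log(em)$. Theorem~\ref{thm:restart} sharpens the additive term to reach
$\OO(\Phi(L_T^*))$, using $T$ but not $L_T^*$. Theorem~\ref{thm:lower} is the matching lower bound. For $m=1$ we only
recover the known rate; our contribution concerns general $m$.

Several of the algorithms above adapt to more than small losses. Those of \citet{Ito21} and \citet{TIH23} also have
bounds in terms of the variation of the losses, and these two and that of \citet{Zha26} have logarithmic pseudo-regret
when the losses are i.i.d. We make no such claims for our algorithm.

\section{From additive to multiplicative closeness: One scale for each component}\label{sec:idea}
This section describes the idea informally; the proofs do not depend on it. Let $q_{t,i}$ be the probability of using
component $i$ in round $t$, let $\hl_{t,i}\approx\ell_{t,i}V_{t,i}/q_{t,i}$ be the loss estimate, and let
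$\hL_{t,i}=\sum_{s\le t}\hl_{s,i}$. The analyses of \citet{AAGO06} and \citet{Neu15} lead to bounds that are linear in
$\sum_i\hL_{T,i}$. Their algorithms therefore stop using poor components, so that each $\hL_{T,i}$ exceeds the estimated
loss of the best action by at most an additive margin. In Neu's analysis this margin grows with $m$.

We keep the principle of limiting the estimates, but arrange for them to enter the bound under a logarithm. Take the
square-root regularizer of \citet{AB09} and \citet{ABL14} and give each component its own scale, as in
$-\sum_i\sqrt{x_iZ_{t,i}}$. An observed loss then adds about $\ell_{t,i}V_{t,i}/\sqrt{q_{t,i}Z_{t,i}}$ to the regret.
Choose $Z_{t,i}=\hL_{t-1,i}+a$ for some offset $a$, and let $A$ be the learner's total loss. By the Cauchy--Schwarz
inequality, these contributions sum to about
\[
 \sqrt{A\sum_{i=1}^d\sum_{t=1}^T\frac{\hl_{t,i}}{\hL_{t-1,i}+a}}\approx
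 \sqrt{A\sum_{i=1}^d\log\Bigl(1+\frac{\hL_{T,i}}{a}\Bigr)} .
\]
The offset itself costs $\sqrt{mda}$, so we can afford $a=A/m$. It now suffices to keep every estimate within a
\emph{constant factor} of $A$, and the bound becomes $\sqrt{dA\log(em)}$.

The logarithm counts the scales between $A/m$ and $A$, and the environment can make the learner pay for each of them. It
first hides half of the best action among the $d$ components. It then makes these components free of loss and hides half
of the remainder among the other components, and so on for about $\log m$ stages. A stage in which the best action loses
$L/\log m$ forces regret $\sqrt{dL/\log m}$, however few components it hides. The stages add up to $\sqrt{dL\log m}$.

\section{The algorithm: FTRL with scaled square roots and implicit exploration}\label{sec:alg}
Our algorithm, \alg, follows the regularized leader over the convex hull $\Kw$ of $\Sw$. Let
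\[
 A_t=d+\sum_{s=1}^tV_s^\top\ell_s,\qquad a_t=\frac{A_{t-1}}{m},\qquad Z_{t,i}=\hL_{t-1,i}+a_t,
\]
and define on $[0,1]^d$ the convex function
\[
 F_t(x)=x^\top\hL_{t-1}-\sum_{i=1}^d\Bigl(\sqrt{1+x_iZ_{t,i}}-1\Bigr).
\]
We allow $F_t$ to be minimized approximately. Put $\varepsilon_t=1/(5t^2)$, so that $\sum_t\varepsilon_t\le1/3$. A
distribution over $\Sw$ with mean $q_t$ is called \emph{admissible} in round $t$ if
\begin{enumerate}
 \item[(a)] $\nabla F_t(q_t)^\top(q_t-x)\le\varepsilon_t$ for all $x\in\Kw$, and
 \item[(b)] each action in its support minimizes $v\mapsto v^\top\nabla F_t(x)$ over $\Sw$ for some $x\in\Kw$, where $x$
 may depend on the action.
\end{enumerate}
By first-order optimality, any distribution whose mean minimizes $F_t$ over $\Kw$ is admissible. Algorithm~\ref{alg}
gives the full procedure. The reader should think of $\eta=1$; larger values are used only in
Theorem~\ref{thm:restart}.

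\begin{algorithm}[h]
\caption{\alg}\label{alg}
\textbf{Parameter:} $\eta\ge1$ (by default, $\eta=1$).\\
\textbf{Initialization:} $\hL_0=0$, $A_0=d$.\\
\textbf{In each round $t=1,2,\dots$:}
\begin{enumerate}
 \item Find an admissible distribution, with mean $q_t$, and draw $V_t$ from it.
 \item For every $i$, set $\displaystyle\hl_{t,i}=\frac{\eta\,\ell_{t,i}V_{t,i}}{q_{t,i}+1/Z_{t,i}}$.
 \item Update $\hL_t=\hL_{t-1}+\hl_t$ and $A_t=A_{t-1}+V_t^\top\ell_t$.
\end{enumerate}
\end{algorithm}

Several ingredients are borrowed. The estimates use the implicit exploration of \citet{KNVM14}, and so satisfy
$\E[\hl_{t,i}]\le\eta\ell_{t,i}$. Tuning by the learner's own loss goes back to \citet{ACG02}, and \citet{Zha26} combines
the same quantity $A_t$ with a square-root regularizer and implicit exploration, using one scale for all arms.
Coordinate-wise learning rates are familiar from \citet{DHS11} and appear with log-barrier regularizers in \citet{WL18}
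and \citet{Ito21}. What is particular to \alg is the scale $Z_{t,i}$, which sets the learning rate, the exploration and
the shift inside the root together.

\subsection{Some properties of \alg}
We will use the notation
\[
 c_{t,i}=\ell_{t,i}V_{t,i},\qquad r_{t,i}=\sqrt{1+q_{t,i}Z_{t,i}},\qquad
 \rho_{t,i}=\frac{\hl_{t,i}}{Z_{t,i}}=\frac{\eta c_{t,i}}{r_{t,i}^2}\le\eta .
\]
Our first lemma is the multiplicative counterpart of Lemma~2 of \citet{Neu15}.

\begin{lemma}\label{lem:close}
For all $t$ and $i$, we have $\hL_{t,i}\le16\eta^2A_t$.
\end{lemma}
\begin{proof}
Since $\partial_iF_t(x)=\hL_{t-1,i}-Z_{t,i}/\bigl(2\sqrt{1+x_iZ_{t,i}}\bigr)$, every $x\in[0,1]^d$ satisfies
\begin{equation}\label{eq:grad}
 \tfrac12\bigl(\hL_{t-1,i}-a_t\bigr)\le\partial_iF_t(x)\le\hL_{t-1,i}.
\end{equation}
The scales $Z_{t,i}$ are nondecreasing in $t$. Together with convexity and condition~(a), this gives
\[
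 \min_\Kw F_{t+1}\le F_t(q_t)+q_t^\top\hl_t\le\min_\Kw F_t+\varepsilon_t+\eta V_t^\top\ell_t .
\]
As $F_1\le0$, it follows that $\min_\Kw F_t\le\eta(A_{t-1}-d)+1/3\le\eta A_{t-1}$. On the other hand, $F_t(0)=0$
and~\eqref{eq:grad} imply $F_t(x)\ge\frac12(x^\top\hL_{t-1}-A_{t-1})$ on $\Kw$. Hence some $v\in\Sw$ has
$v^\top\hL_{t-1}\le(2\eta+1)A_{t-1}$. With the point $x$ that condition~(b) provides for $V_t$,
\[
 \tfrac12\bigl(V_t^\top\hL_{t-1}-A_{t-1}\bigr)\le V_t^\top\nabla F_t(x)\le v^\top\nabla F_t(x)\le v^\top\hL_{t-1},
\]
so $V_t^\top\hL_{t-1}\le(4\eta+3)A_{t-1}$. If $V_{t,i}=1$, we conclude that $Z_{t,i}\le8\eta A_{t-1}$ and
$\hL_{t,i}\le(1+\eta)Z_{t,i}\le16\eta^2A_t$. If $V_{t,i}=0$, the estimate does not change, and the claim follows by
induction on $t$.
\end{proof}

The second lemma bounds the total relative growth of each estimate.

\begin{lemma}\label{lem:log}
For all $i$,
\begin{align}
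 \sum_{t=1}^T\log(1+\rho_{t,i})&\le\log\Bigl(1+\frac{m\hL_{T,i}}{d}\Bigr),\label{eq:log1}\\
 \sum_{t=1}^T\sqrt{A_{t-1}}\,\log(1+\rho_{t,i})&\le
 \sqrt{A_T}\,\Bigl(1+\log\Bigl(1+\frac{m\hL_{T,i}}{A_T}\Bigr)\Bigr).\label{eq:log2}
\end{align}
\end{lemma}
\begin{proof}
The quantity $\log(1+\rho_{t,i})$ is the integral of $1/(z+a_t)$ over $z\in[\hL_{t-1,i},\hL_{t,i}]$. Since $a_t\ge d/m$,
this proves~\eqref{eq:log1}. Now let $a=A_T/m\ge a_t$. We have $\sqrt{a_t}/(z+a_t)\le1/(2\sqrt z)$ for all $z>0$. For
$z\ge a$ we also have $\sqrt{a_t}/(z+a_t)\le\sqrt a/(z+a)$, because $y\mapsto\sqrt y/(z+y)$ increases on $[0,z]$.
Therefore
\[
 \sum_{t=1}^T\sqrt{a_t}\,\log(1+\rho_{t,i})\le\int_0^a\frac{dz}{2\sqrt z}+\int_0^{\hL_{T,i}}\frac{\sqrt a\,dz}{z+a}
 =\sqrt a\,\Bigl(1+\log\Bigl(1+\frac{\hL_{T,i}}a\Bigr)\Bigr).
\]
Multiplying by $\sqrt m$ gives~\eqref{eq:log2}.
\end{proof}

Lemma~\ref{lem:close} also shows that a linear-optimization oracle over $\Sw$ suffices to run the algorithm. Apply the
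Frank--Wolfe method to $F_t$, with step sizes $2/(k+2)$ for $k=0,1,\dots$. Every iterate after the starting point is an
explicit mixture of oracle answers to gradients of $F_t$, so it can be sampled and satisfies~(b). For a convex function
with $\beta$-Lipschitz gradient on a compact convex set of diameter $D$, one of the first $K\ge2$ such iterates
satisfies~(a) with right-hand side $7\beta D^2/K$ \citep[Theorem~2]{Jag13}. Here $D^2\le2m$ and
$\beta\le\max_iZ_{t,i}^2/4$, and $Z_{t,i}\le17\eta^2(d+mt)$ by Lemma~\ref{lem:close}. Round $t$ therefore takes
$\OO\bigl(\eta^4mt^2(d+mt)^2\bigr)$ oracle calls.

\section{Regret bounds}\label{sec:main}
Both of our upper bounds come from the following inequality, which holds for every realization of the learner's actions
and every number of rounds. We write $(x)_+=\max\{x,0\}$.

\begin{theorem}\label{thm:key}
For every $\eta\ge1$ and $v\in\Sw$, \alg satisfies
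\[
 \sum_{t=1}^T\sum_{i=1}^dc_{t,i}\Bigl(1-\frac3{r_{t,i}}\Bigr)_+\le v^\top\hL_T+\sqrt{dA_T}+\frac13 .
\]
\end{theorem}

We prove it in Section~\ref{sec:key}. Its first consequence concerns the default version of the algorithm, which has
nothing to tune.

\begin{theorem}\label{thm:main}
Let $L_T^*\le L\le mT$ and $\lambda=\lambda(L)\le\log(em)$. With $\eta=1$, \alg satisfies both
\[
 \E[R_T]\le14\sqrt{dL\lambda}+210\,d\lambda\qquad\text{and}\qquad\E[R_T]\le13\sqrt{mdT}.
\]
\end{theorem}
\begin{proof}
Let $v_*$ be a best action and put $H=\sum_i\bigl(1+\log(1+m\hL_{T,i}/A_T)\bigr)\ge d$. Since
$c_{t,i}/r_{t,i}=\sqrt{c_{t,i}\rho_{t,i}}$, the Cauchy--Schwarz inequality gives
\[
 \Bigl(\sum_{t,i}\frac{c_{t,i}}{r_{t,i}}\Bigr)^2\le
 \Bigl(\sum_t\frac{A_t-A_{t-1}}{\sqrt{A_{t-1}}}\Bigr)\Bigl(\sum_{t,i}\sqrt{A_{t-1}}\,\rho_{t,i}\Bigr).
\]
We have $A_t\le A_{t-1}+m\le2A_{t-1}$, so the $t$-th term of the first factor is at most
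$(1+\sqrt2)(\sqrt{A_t}-\sqrt{A_{t-1}})$, and the factor is at most $(1+\sqrt2)\sqrt{A_T}$. Since $\rho_{t,i}\le1$, we
have $\rho_{t,i}\le\log(1+\rho_{t,i})/\log2$, so the second factor is at most $\sqrt{A_T}H/\log2$ by~\eqref{eq:log2}.
Thus $\sum_{t,i}c_{t,i}/r_{t,i}\le1.87\sqrt{A_TH}$, and Theorem~\ref{thm:key} yields
\[
 \sum_{t=1}^TV_t^\top\ell_t-v_*^\top\hL_T\le5.61\sqrt{A_TH}+\sqrt{dA_T}+\frac13\le7\sqrt{A_TH}.
\]

Write $R=\E[R_T]$ and $\bar A=\E[A_T]=d+L_T^*+R$. We have $\E[v_*^\top\hL_T]\le L_T^*$ and, using
Lemma~\ref{lem:close}, $\E[\hL_{T,i}]\le\min\{T,16\bar A\}$. The function $(A,z)\mapsto A\log(1+mz/A)$ is jointly
concave, being the perspective of a concave function, and it is nondecreasing in both arguments. By Jensen's inequality,
\begin{equation}\label{eq:self}
 R\le7\sqrt{d\bar A\,\Bigl(1+\log\bigl(1+m\min\{16,T/\bar A\}\bigr)\Bigr)} .
\end{equation}
The expression under the root is at most $d(\bar A+mT)\le d(d+2mT)\le3mdT$. This proves the second bound.

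For the first bound we may assume $R>0$. The right-hand side of~\eqref{eq:self} is nondecreasing in $\bar A$, so we may
replace $\bar A$ by $d+L+R$. Since $m\min\{16,T/(d+L+R)\}\le16e^{\lambda-1}$ and
$1+\log(1+16e^{\lambda-1})\le\lambda+\log17\le4\lambda$, we get $R\le14\sqrt{d\lambda(d+L+R)}$. Solving for $R$,
\[
 R\le196\,d\lambda+14\sqrt{d\lambda(d+L)}\le14\sqrt{dL\lambda}+210\,d\lambda. \qedhere
\]
\end{proof}

By~\eqref{eq:phi}, this bound is $\OO(\Phi(L))$ whenever $L\ge d\lambda$. For smaller $L$, the learner should react more
sharply to each loss it sees. We achieve this by starting with a large $\eta$ and lowering it in epochs. Let
$\lambda_0=\lambda(0)$ and $J=1+\lfloor\log_2\lambda_0\rfloor$. In epoch $j=0,\dots,J-1$, run a fresh copy of \alg with
\[
 \eta=36e^{b_j},\qquad b_j=2^{-j}\lambda_0\ge1,
\]
until the loss suffered in the epoch reaches $800\cdot2^jd$. In epoch $J$, run a fresh copy with $\eta=1$ for all
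remaining rounds. This schedule depends on $T$ only through $\lambda_0$, which equals $\log(em)$ for all $T\ge d$. It
always has $\eta\le36em$, so the number of oracle calls remains polynomial.

\begin{theorem}\label{thm:restart}
There is a universal constant $C$ such that \alg with this schedule satisfies $\E[R_T]\le C\,\Phi(L)$ whenever
$L_T^*\le L\le mT$.
\end{theorem}

The proof is in the Appendix. Our last result shows that no learner does better by more than a constant factor, even if
it is told $L$ and $T$.

\begin{theorem}\label{thm:lower}
Let $1\le m\le d/2$, $T\ge d/m$ and $0\le L\le mT$, and let $\Sw=\{v\in\{0,1\}^d:\|v\|_1=m\}$. For every learner there
is a sequence $\ell_1,\dots,\ell_T\in\{0,1\}^d$ with $L_T^*\le L$ and $\E[R_T]\ge\Phi(L)/6000$.
\end{theorem}

\section{The proof of Theorem~\ref{thm:key}}\label{sec:key}
We follow the growth of $F_t(q_t)$. The passage from $F_t$ to $F_{t+1}$ changes both the estimates and the offset, and we
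treat the two changes separately through the intermediate function
\[
 F_t^+(x)=x^\top\hL_t-\sum_{i=1}^d\Bigl(\sqrt{1+x_i(\hL_{t,i}+a_t)}-1\Bigr).
\]
In terms of the convex function $f(y)=1+y-\sqrt{1+y}$,
\begin{equation}\label{eq:f}
 F_t(x)=\sum_{i=1}^d\bigl(f(x_iZ_{t,i})-a_tx_i\bigr),\qquad
 F_t^+(x)=\sum_{i=1}^d\bigl(f((1+\rho_{t,i})x_iZ_{t,i})-a_tx_i\bigr).
\end{equation}
One scalar inequality accounts for the stability of the leader, the bias of the estimates and the growth of the scales.

\begin{lemma}\label{lem:scalar}
Let $y,z\ge0$, $r=\sqrt{1+y}$, $c\in[0,1]$ and $\rho\ge c/r^2$. Then
\[
 f((1+\rho)z)-f(y)-f'(y)(z-y)\ge c\,(1-3/r)_+ .
\]
\end{lemma}
\begin{proof}
Let $s=\sqrt{1+z}\ge1$. By convexity, $f((1+\rho)z)\ge f(z)+\rho zf'(z)$. Direct calculation gives
\[
 zf'(z)=s^2-s+\frac{(s-1)^2}{2s},\qquad f(z)-f(y)-f'(y)(z-y)=\frac{(s-r)^2}{2r}.
\]
So the left-hand side of the claim is at least
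\[
 g=\frac{c(s^2-s)}{r^2}+\frac{(s-r)^2}{2r}\ge0 .
\]
If $s\ge r$, then $g\ge c(1-1/r)$. Otherwise $s=r(1-\xi)$ for some $\xi\in(0,1)$, and
\[
 g\ge c-\frac cr-2c\xi+\frac{r\xi^2}2\ge c-\frac cr-\frac{2c^2}r\ge c\Bigl(1-\frac3r\Bigr). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
For all $t$ and $x\in\Kw$, we have $F_t^+(x)-F_t(q_t)\ge\sum_ic_{t,i}(1-3/r_{t,i})_+-\varepsilon_t$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:scalar} with $y=q_{t,i}Z_{t,i}$, $z=x_iZ_{t,i}$, $c=c_{t,i}$ and $\rho=\rho_{t,i}$, which is allowed
because $\eta\ge1$. Summing over $i$ and using~\eqref{eq:f}, in which the terms linear in $x$ cancel, we obtain
\[
 F_t^+(x)-F_t(q_t)-\nabla F_t(q_t)^\top(x-q_t)\ge\sum_{i=1}^dc_{t,i}(1-3/r_{t,i})_+ .
\]
Condition~(a) completes the proof.
\end{proof}

\begin{lemma}\label{lem:offset}
For all $t$ and $x\in\Kw$, we have $F_t^+(x)-F_{t+1}(x)\le\sqrt{dA_t}-\sqrt{dA_{t-1}}$ and $F_1(x)\ge-\sqrt{dA_0}$.
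\end{lemma}
\begin{proof}
For $b\ge0$ and $a'\ge a\ge0$, concavity of the square root gives
$\sqrt{b+x_ia'}-\sqrt{b+x_ia}\le\sqrt{x_i}\,(\sqrt{a'}-\sqrt a)$. Also $\sum_i\sqrt{x_i}\le\sqrt{md}$ on $\Kw$. The first
claim follows by taking $(b,a,a')=(1+x_i\hL_{t,i},\,a_t,\,a_{t+1})$, and the second by taking $(b,a,a')=(1,0,a_1)$.
\end{proof}

Now apply Lemmas~\ref{lem:step} and~\ref{lem:offset} with $x=q_{t+1}$ for $t<T$ and with $x=v$ for $t=T$. The sum over
$t$ telescopes to
\[
 \sum_{t,i}c_{t,i}(1-3/r_{t,i})_+\le F_{T+1}(v)-F_1(q_1)+\sqrt{dA_T}-\sqrt{dA_0}+\frac13 .
\]
Since $F_{T+1}(v)\le v^\top\hL_T$ and $-F_1(q_1)\le\sqrt{dA_0}$, Theorem~\ref{thm:key} follows. \qed

\section{The proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We construct a random loss sequence, independent of the learner, all of whose realizations have $L_T^*\le L$. It is then
enough to bound the regret from below on average over this sequence. The construction splits a good action into groups
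of geometrically decreasing size. \citet{BS20} use a dyadic grouping of the best action for the opposite purpose of
proving an upper bound.

There are $J$ stages, described by deterministic lengths $n_1,\dots,n_J$ and integers
$m=k_1>k_2>\dots>k_{J+1}\ge0$. (This $J$ is unrelated to the number of epochs above.) All losses after the last stage are
zero. In stage $j$, only the components of a set $U_j$ can have nonzero loss, starting from $U_1=\{1,\dots,d\}$. The
stage uses fresh randomness to generate its losses and a set $W_j\subseteq U_j$ of size $k_j-k_{j+1}$, and we put
$U_{j+1}=U_j\setminus W_j$. Since $m\le d/2$,
\[
 |U_j|=d-m+k_j\ge\max\{2k_j,\,d/2\}.
\]
Every action has at least $k_j$ components in $U_j$. Let $v$ be the action formed by $W_1,\dots,W_J$ and the $k_{J+1}$
smallest elements of $U_{J+1}$. It has exactly $k_j$ components in $U_j$. By the \emph{regret of a stage} we mean the
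learner's loss in that stage minus the loss of $v$; the sum of these quantities is at most $R_T$.

We use two kinds of stages. To analyze one, we condition on the earlier stages and on the learner's internal randomness,
drop the index $j$, and write $k'=k_{j+1}$ and $u=|U|$.

A \emph{noisy stage} has $k'=\lfloor k/2\rfloor$ and $kn\ge d/2$. Let
\[
 h=k-k',\qquad p=\frac h{4u}\le\frac18,\qquad\Delta=\frac18\sqrt{\frac d{2kn}}\le\frac18 .
\]
Mark each component of $U$ independently with probability $p$. Given the marks, the losses on $U$ are independent
Bernoulli variables, with mean $1/2-\Delta$ on marked components and $1/2$ on the others. The set $W$ consists of $h$
components of $U$, as many of them marked as possible, with ties broken by index. The next proof adapts the
change-of-measure argument of \citet{ACFS02}. It must allow for a learner that gives up loss-free components in order to
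explore more of $U$.

\begin{lemma}\label{lem:noisy}
The expected regret of a noisy stage is at least $\sqrt{dkn}/725$.
\end{lemma}
\begin{proof}
Let $X$ be the number of marks and $\mu=\E[X]=h/4\in[k/8,k/4]$. For integers $X\ge0$ and $h\ge1$ we have
$\min\{X,h\}\ge X-X(X-1)/(2h)$. Hence the expected number of marks in $W$ is at least $\mu-\mu^2/(2h)=7\mu/8$. Given the
marks, $v$ is independent of the losses of this stage, so its expected loss is at most $kn/2-\frac78\Delta\mu n$.

Let $N_i\in[0,n]$ be the number of rounds of the stage in which the learner uses $i\in U$, and define $\nu\ge1$ by
$\sum_{i\in U}\E[N_i]=\nu kn$. Let $\E_i^1$ and $\E_i^0$ denote expectation given that $i$ is marked and unmarked,
respectively. The learner's expected loss is $\nu kn/2-\Delta G$, where $G=p\sum_i\E_i^1[N_i]$. Consider the joint law of
the other marks and the learner's observations. By the chain rule, the relative entropy of this law when $i$ is unmarked
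with respect to the law when $i$ is marked equals
\[
 -\tfrac12\log(1-4\Delta^2)\,\E_i^0[N_i]\le3\Delta^2\,\E_i^0[N_i].
\]
Pinsker's inequality then gives $\E_i^1[N_i]\le\E_i^0[N_i]+n\Delta\sqrt{3\E_i^0[N_i]/2}$. Moreover,
$\E[N_i]\ge(1-p)\E_i^0[N_i]$ implies $\sum_i\E_i^0[N_i]\le\frac87\nu kn$. Using $p=\mu/u$ and the Cauchy--Schwarz
inequality,
\[
 G\le\mu n\Bigl(\frac{8\nu k}{7u}+\Delta\sqrt{\frac{12\,\nu kn}{7u}}\Bigr)
 \le\mu n\Bigl(\frac{4\nu}7+\frac{\sqrt\nu}6\Bigr)\le\frac34\,\nu\mu n,
\]
where the second step uses $u\ge2k$ and $\Delta\sqrt{kn/u}\le1/8$. The expected regret is thus at least
\[
 \frac{(\nu-1)kn}2+\Delta\mu n\Bigl(\frac78-\frac{3\nu}4\Bigr).
\]
This expression increases with $\nu$, so it is at least $\Delta\mu n/8\ge\Delta kn/64\ge\sqrt{dkn}/725$.
\end{proof}

A \emph{noiseless stage} has $k'\le k/4$ and $n=\lfloor u/(2k)\rfloor$, so that $u/4\le kn\le u/2$. The set $W$ is a
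uniformly random subset of $U$ of size $k-k'$. Throughout the stage the loss is $0$ on $W$ and $1$ on $U\setminus W$. In
particular, $v$ loses exactly $k'n$.

\begin{lemma}\label{lem:noiseless}
The expected regret of a noiseless stage is at least $d/32$.
\end{lemma}
\begin{proof}
List the components of $U$ in the order in which the learner first uses them in the stage, with unused components last
and ties broken by index. Each entry of the list is determined by which of the earlier entries belong to $W$. By
symmetry, each entry therefore belongs to $W$ with probability $|W|/u$. If $X$ counts the members of $W$ among the first
$kn$ entries, then $\E[X]\le kn\cdot k/u\le k/2$.

If the learner uses at least $kn$ distinct components of $U$, it loses at least $kn-X$. If it uses fewer, it loses at
least $k-X$ in every round. In both cases its loss is at least $n(k-X)$, whose expectation is at least $kn/2$. The
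expected regret is thus at least $kn/2-k'n\ge kn/4\ge u/16\ge d/32$.
\end{proof}

It remains to choose the stages. Let $\lambda=\lambda(L)$ and $M=e^{\lambda-1}$, so that $m/M=\max\{1,L/T,d/T\}$.

\paragraph{The case $L\ge d\lambda$.} Take $J=1+\lfloor\log_3M\rfloor$ noisy stages of lengths
$n_j=\lfloor L/(Jk_j)\rfloor$, and note that $\lambda/3\le J\le\lambda$. Since $3^{J-1}\le M\le m$ and
$\lfloor k/2\rfloor\ge k/3$ for $k\ge2$, induction gives $k_j\ge m/3^{j-1}\ge m/M$ for all $j\le J$. The total length is
therefore at most $L/k_J\le T$. As $L/J\ge d\ge k_j$, we have
\[
 \frac d2\le\frac L{2J}\le k_jn_j\le\frac LJ .
\]
So the stages are valid, and $v$ loses at most $\sum_jk_jn_j\le L$ in every realization. By Lemma~\ref{lem:noisy}
and~\eqref{eq:phi}, the expected regret is at least
\[
 \frac J{725}\sqrt{\frac{dL}{2J}}\ge\frac{\sqrt{dL\lambda}}{725\sqrt6}\ge\frac{\Phi(L)}{6000}.
\]

\paragraph{The case $L<d\lambda$.} If $L=0$, take one noiseless stage with $k_2=0$. It lasts at most $d/(2m)\le T$
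rounds, $v$ loses nothing, and the expected regret is at least $\Phi(0)/32$.

If $L>0$, let $\theta=\sqrt{d\lambda/L}$ and $K=4\theta^2>4$. Take $J=1+\lfloor\log M/\log(2K)\rfloor\le\lambda$ noiseless
stages with $k_{j+1}=\lfloor k_j/K\rfloor$. Since $(2K)^{J-1}\le M\le m$ and $\lfloor k/K\rfloor\ge k/(2K)$ for $k\ge K$,
induction gives $k_j\ge m/(2K)^{j-1}\ge m/M$ for all $j\le J$. The total length is at most
$\sum_{j\le J}d/(2k_j)\le d/k_J\le T$, and $v$ loses $\sum_jk_{j+1}n_j\le Jd/(2K)\le L$. Finally, $2K\le(1+\theta)^4$
implies
\[
 J\ge\max\Bigl\{1,\frac{\log M}{\log(2K)}\Bigr\}\ge\frac\lambda{2\log(2K)}\ge\frac\lambda{8\log(1+\theta)},
\]
so $\Phi(L)\le9Jd$. By Lemma~\ref{lem:noiseless}, the expected regret is at least $Jd/32\ge\Phi(L)/288$. \qed

\section{Discussion}
We close with a comment on the design of the algorithm and two questions that remain open.

\paragraph{Why shift the square root?} The usual square-root regularizer has infinite slope at zero, so it gives positive
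probability to every usable component, however large its estimated loss. The shift makes the slope finite, and
by~\eqref{eq:grad} the gradient of $F_t$ then agrees with $\hL_{t-1}$ up to a factor of two and the offset. This does the
job that truncated perturbations do for \citet{Neu15}. It also makes $F_t$ smooth, which is why the plain Frank--Wolfe
method is enough.

\paragraph{Cheaper implementations.} Our algorithm makes polynomially many oracle calls, but our bound on their number is
much larger than what the perturbed-leader algorithm of \citet{Neu15} needs. We do not know whether a method of that kind
can attain the rate $\Phi$ on every decision set.

\paragraph{High-probability bounds.} Our results concern the expected regret against oblivious environments. The
exploration terms $1/Z_{t,i}$ were chosen to limit the growth of the estimates, and we do not claim that they make the
estimates concentrate. \citet{LST18} give first-order bounds that hold with high probability against adaptive
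environments. We leave open the exact logarithmic factors for that problem.

\appendix
\section{Some technical proofs}
The proof of Theorem~\ref{thm:restart} rests on a bound for the total loss of \alg when $\eta$ is large.

\begin{lemma}\label{lem:large}
Run \alg with $\eta=36e^b$, where $b\ge1$. If $L_T^*\le L$, then every stopping time $\tau\le T$ satisfies
\[
 \E[A_\tau]\le144\,e^bL+37d+\frac{2d\lambda_0}b .
\]
\end{lemma}
\begin{proof}
If $r_{t,i}\ge6$, then $c_{t,i}\le2c_{t,i}(1-3/r_{t,i})$. If $r_{t,i}<6$, then $\rho_{t,i}\ge e^bc_{t,i}$, and concavity
gives $\log(1+\rho_{t,i})\ge c_{t,i}\log(1+e^b)\ge b\,c_{t,i}$. Theorem~\ref{thm:key} and inequality~\eqref{eq:log1} hold
for every realization and every number of rounds, so we may apply them at time $\tau$. For a best action $v_*$, this
gives
\[
 A_\tau-d\le2v_*^\top\hL_\tau+2\sqrt{dA_\tau}+\frac23+\frac1b\sum_{i=1}^d\log\Bigl(1+\frac{m\hL_{\tau,i}}d\Bigr).
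\]
Let $\bar A=\E[A_\tau]\ge d$. The estimates are nonnegative, so $\E[v_*^\top\hL_\tau]\le\eta L$. Using also
Lemma~\ref{lem:close},
\[
 \E[\hL_{\tau,i}]\le\min\{\eta T,\,16\eta^2\bar A\}\le16\eta^2\bar A\min\{1,T/d\}.
\]
Since $m\min\{1,T/d\}=e^{\lambda_0-1}\ge1$, Jensen's inequality shows that each logarithm has expectation at most
\[
 \log\bigl(17\eta^2e^{\lambda_0-1}\bar A/d\bigr)\le10+2b+\lambda_0+\sqrt{\bar A/d},
\]
where we used $17\cdot36^2\le e^{11}$ and $\log x\le\sqrt x$. Taking expectations and using $b\ge1$,
\[
 \bar A\le72\,e^bL+14d+\frac{d\lambda_0}b+3\sqrt{d\bar A}.
\]
The claim follows from $3\sqrt{d\bar A}\le(\bar A+9d)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
Let $\lambda=\lambda(L)$. Given the past, each epoch faces a fixed loss sequence whose best action loses at most $L$.
After padding this sequence with zeros to length $T$, we may apply Lemma~\ref{lem:large} or Theorem~\ref{thm:main} to it.

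Call $j\in\{0,\dots,J-1\}$ \emph{good} if $e^{b_j}L\le2^jd$. Let $j_*$ be the first good index, with $j_*=J$ if there is
none. Every $j$ with $j_*\le j<J$ is then good. By Lemma~\ref{lem:large}, the conditional expected loss in a good epoch
$j$ is at most $183\cdot2^jd$, so by Markov's inequality its budget is exhausted with probability at most $1/4$. Hence
epoch $j\ge j_*$ is reached with probability at most $4^{j_*-j}$.

The loss in an epoch $j<J$ never exceeds $800\cdot2^jd+m\le801\cdot2^jd$. The expected loss before epoch $J$ is therefore
at most
\[
 801\,d\,\Bigl(\sum_{j<j_*}2^j+\sum_{j\ge j_*}2^j4^{j_*-j}\Bigr)\le2403\cdot2^{j_*}d .
\]
By Theorem~\ref{thm:main} and $\lambda\le\lambda_0<2^J$, epoch $J$ adds at most
$14\sqrt{dL\lambda}+210\,d\lambda\,4^{j_*-J}\le14\sqrt{dL\lambda}+210\cdot2^{j_*}d$ to the expected regret. Altogether,
\[
 \E[R_T]\le14\sqrt{dL\lambda}+2613\cdot2^{j_*}d .
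\]

In view of~\eqref{eq:phi}, it remains to show that $2^{j_*}d\le4\Phi(L)$. This is clear if $j_*=0$. Otherwise $j=j_*-1$
is not good, so $L>0$ and $b=b_j$ satisfies $d\lambda_0/b=2^jd<e^bL$. Since $b\ge1$ and $e^b-1\ge be^{b/2}$,
\[
 \frac{d\lambda}L<be^b\le(e^b-1)^2,\qquad\text{that is,}\qquad b>\log\bigl(1+\sqrt{d\lambda/L}\bigr).
\]
By~\eqref{eq:rate}, we also have $\lambda_0-\lambda\le\log\max\{1,L/d\}\le\sqrt{L/d}$. Therefore
\[
 2^{j_*}d=\frac{2d\lambda_0}b\le\frac{2d\lambda}{\log\bigl(1+\sqrt{d\lambda/L}\bigr)}+2\sqrt{dL}\le4\Phi(L). \qedhere
\]
\end{proof}

\end{document}
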